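# THE COMPUTATIONAL PRICE OF SHORT FORECAST HORIZONS IN NONHOMOGENEOUS MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a tractable stopping rule can guarantee any part of the reduction in forecast horizon that the integer programming rule of Bean, Hopp and Duenyas achieves over tail value rules. The future is known only through bounds on the rewards and the ergodic coefficient, and the product $\beta$ of that coefficient and the discount factor lies in $(0,1)$. Unless P = NP, the answer is no. For every valid polynomial time rule and every large $K$ there is a process on which the integer programming rule stops at horizon 1, a sharpened tail value rule stops at $K$, and the given rule does not stop before $K$. These processes have unboundedly many states. With $n$ states, a grid search certifies margins $\beta^j$ times the tail value threshold at a cost exponential in $jn$. Under the exponential time hypothesis, this exponent cannot be made sublinear in $n$ or, for any $n\ge3$, in $j$. The exact test is polynomial with two states and coNP-complete with three.

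## 1. Introduction

Models of equipment replacement and capacity expansion call for data over an unbounded future, while the planner needs only the first decision. A *forecast horizon* is a time beyond which no data can overturn that decision. Since distant forecasts are expensive, one would like to recognize such a time as soon as it is reached.

Two kinds of general stopping rule are available. The tail value rules of Bès and Lasserre (1986), Bès and Sethi (1988) and Bean, Smith and Lasserre (1990) solve one dynamic program and wait until the best action leads by more than the future could make up. The rule of Hopp (1989) waits until one action is best for every possible salvage vector. Bean, Hopp and Duenyas (1992) evaluate Hopp's rule with a mixed integer program. In their replacement example it stops at horizon 2, against 25 for the tail value rule. Later rules exploit monotone structure (Cheevaprawatdomrong et al. (2007)) or allow unbounded rewards (Neustroev, de Weerdt and Verzijlbergh (2019)).

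Related work suggests that the exact test is hard. With horizon 1 and two actions per state it is closely related to zonotope containment, which is coNP-complete (Kulmburg and Althoff (2021)) and hard when parameterized by dimension (Froese et al. (2025)). Balaji et al. (2019) show that finite horizon problems are hard when the horizon is given in binary. However, hardness of an exact test leaves room for a fast rule that stops a stage or two late. Such a rule would retain nearly all of the benefit of the integer program.

In this paper we ask how much of that benefit a fast rule can guarantee. Our main result is that, unless P = NP, it cannot guarantee even one stage. This is so even when the shortest forecast horizon is 1 and the number of actions per state is bounded. The conclusion is analogous to those of Håstad (2001), in which a trivial algorithm proves to be the best efficient one in the worst case. We then determine how the answer changes when there are few states.

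We consider processes with states $S=\{1,\ldots,n\}$, finite action sets, bounded rewards $r_k(i,a)$ and transition rows $p_k^i(a)$ in stages $k=0,1,\ldots$. The initial state $\bar\imath$ has at least two actions. Rational constants $\alpha,a_0\in(0,1]$ and $\bar r>0$ are fixed throughout, where $\alpha$ is the discount factor and
$$\beta=\alpha a_0<1,\qquad M=\frac{\bar r}{1-\beta}.$$
Every stage must be *admissible*: any two of its rewards differ by at most $\bar r$, and any two of its rows are at total variation distance at most $a_0$. Nothing else is known about stages that have not been forecast.

Section 2 defines the stopping rules. Section 3 constructs two actions that are hard to compare, and Section 4 deduces the main result. Section 5 gives algorithms for processes with few states, and Section 6 gives the corresponding lower bounds. Section 7 concludes.

## 2. Stopping Rules

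Write $\|x\|=\max_i x(i)-\min_i x(i)$ and
$$(T_kx)(i)=\max_a\{r_k(i,a)+\alpha p_k^i(a)\cdot x\}.$$
With horizon $N$ and salvage vector $L$, the value function in stage 1 is $v=T_1\cdots T_NL$. The *margin* of a first action $a$ is
$$\Delta_N(a,L)=r_0(\bar\imath,a)+\alpha p_0^{\bar\imath}(a)\cdot v-\max_{a'\ne a}\{r_0(\bar\imath,a')+\alpha p_0^{\bar\imath}(a')\cdot v\}.$$
It is unchanged when a constant is added to $L$. Let
$$\Lambda=\{L:\|L\|\le M\},\qquad z_N(a)=\min_{L\in\Lambda}\Delta_N(a,L).$$
The integer program of Bean, Hopp and Duenyas is designed to compute $z_N(a)$. They normalize by $L\ge0$ and $L(n)=0$. Together these conditions presume that state $n$ has the least value, so we omit them.

The first lemma is the standard span contraction argument.

**Lemma 1** *(a) $|\Delta_N(a,L)-\Delta_N(a,L')|\le\beta^{N+1}\|L-L'\|$. (b) $T_k\Lambda\subseteq\Lambda$, and so $z_N(a)$ is nondecreasing in $N$.*

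**Proof:** Any two rows $p,p'$ of a stage satisfy $|(p-p')\cdot x|\le a_0\|x\|$. Each coordinate of $T_kx-T_ky$ lies between two numbers of the form $\alpha p\cdot(x-y)$. Hence $\|T_kx-T_ky\|\le\beta\|x-y\|$. Stages $1,\ldots,N$ contribute a factor $\beta^N$, and the comparison in stage 0 contributes another $\beta$. This gives (a). Part (b) follows from $\|T_kx\|\le\bar r+\beta\|x\|$. ∎

By Lemma 1, $\Delta_N(a,0)$ converges as $N\to\infty$. Call $a$ *optimal* if the limit is nonnegative. For $\alpha<1$ this is discounted optimality. We say that $N$ is a *forecast horizon* if some first action is optimal for every admissible continuation of stages $0,\ldots,N$. Let $N^*$ be the least forecast horizon.

All of our examples use the following convention. We specify rows $p$ without regard to $a_0$, and then replace each by $a_0p+(1-a_0)\bar p$, where $\bar p$ is uniform on $S$. The new rows are admissible. The value of an action becomes $r+\beta p\cdot x$ plus a constant common to all states and actions of the stage, and this constant can be ignored. A state *holds* if it has a single action, whose specified row keeps it in place. Rewards that are not mentioned are zero.

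**Lemma 2** *Action $a$ is optimal for every admissible continuation of stages $0,\ldots,N$ if and only if $z_N(a)\ge0$.*

**Proof:** Sufficiency is due to Hopp. Indeed, Lemma 1 gives $\Delta_K(a,0)\ge z_N(a)$ for all $K\ge N$.

Conversely, let $L\in\Lambda$. In every stage after $N$, let each state $i$ hold with reward $(1-\beta)L(i)$. These stages are admissible. Up to a constant, $T_{N+1}\cdots T_K0=(1-\beta^{K-N})L$. Hence $\Delta_K(a,0)\to\Delta_N(a,L)$, and this limit must be nonnegative. ∎

The same proof applies if a first action is called optimal when it is optimal for infinitely many finite horizons, as under the criterion of Hopp, Bean and Smith (1987).

**Definition 1** *A stopping rule is a deterministic algorithm that, for $N=0,1,\ldots$, reads the rational data of stages $0,\ldots,N$ and either continues or stops and selects a first action. It is* valid *if the selected action is always optimal for every admissible continuation. It is* polynomial *if its time at each $N$ is polynomial in the length of the data read.*

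The *IP rule* stops when $z_N(a)\ge0$ for some $a$. By Lemma 2 it stops exactly at $N^*$. The *tail value rule* stops when, for some $a$,
$$\Delta_N(a,0)\ge M\beta^{N+1}.\tag{1}$$
It is polynomial, and it is valid by Lemma 1. Denote its stopping time by $N_{\rm tail}$. The threshold in (1) is smaller than the threshold $2\alpha M\beta^N$ tabulated by Bean, Hopp and Duenyas, so this sharpened rule stops no later than the tabulated one.

To measure progress from one rule toward the other, we use a deliberately weak requirement.

**Definition 2** *For an integer $j\ge0$, a valid rule has* gain $j$ *if it has stopped by horizon $N$ whenever $z_N(a)\ge M\beta^{N+1+j}$ for some $a$.*

The tail value rule has gain 0, and the IP rule has every gain. If $z_N(a)\ge M\beta^{N+1+j}$, then $N^*\le N$ and, by Lemma 1, $N_{\rm tail}\le N+j$. Thus any valid rule that always stops by $\max\{N^*,N_{\rm tail}-j\}$ has gain $j$.

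## 3. Comparing Two Actions

A *label cover instance* consists of a bipartite graph $(U,W,E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. Labelings $\sigma:U\to\Sigma$ and $\tau:W\to\Gamma$ *satisfy* $e=(u,w)$ if $\pi_e(\sigma(u))=\tau(w)$.

**Theorem 1 (Arora and Safra (1998), Arora et al. (1998), Raz (1998))** *For each $s>0$ there are alphabets $\Sigma,\Gamma$ and a polynomial time map from 3-CNF formulas to label cover instances with the following properties. If the formula is satisfiable, some pair of labelings satisfies every edge. Otherwise, no pair satisfies more than a fraction $s$ of the edges.*

We use an instance to build two actions. The first offers the best of several independent random terminal states. The second lets the decision maker steer the terminal state by choosing labels. Steering can win only by concentrating probability on a small set, and this requires a good labeling. The link between labelings and small covering sets is familiar from Feige (1998). Here we need an exact inequality that holds for all salvage vectors.

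Fix $\eta<1/4$ with $1/\eta$ a positive integer, and apply Theorem 1 with $s=\eta^4/16$. By adding unused labels, make $Q=|\Gamma|$ a multiple of $4/\eta^2$. Set
$$m_1=\eta Q+1,\qquad m_2=2Q/\eta.$$
These integers depend only on $\eta$, and $m_1<m_2$.

Let $d(w)$ be the fraction of edges that meet $w$. On $\Omega=W\times\Gamma$ define the distribution $q(w,b)=d(w)/Q$. For a labeling $\sigma$, let $\mu_\sigma$ be the distribution of $(w,\pi_e(\sigma(u)))$ for a uniformly random edge $e=(u,w)$. With $\omega_1,\omega_2,\ldots$ drawn independently from $q$, define for $L\in\Re^\Omega$
$$
\begin{aligned}
f(L)&=(1-\eta)\,\mathbb E\max_{l\le m_1}L(\omega_l)+\eta\,\mathbb E\max_{l\le m_2}L(\omega_l),\\
h(L)&=(1-\eta)\max_\sigma\mu_\sigma\cdot L+\eta\,q\cdot L.
\end{aligned}
$$

**Lemma 3** *(a) If the formula is satisfiable, then $h(L)-f(L)\ge1-4\eta$ for some $L\in\{0,1\}^\Omega$. (b) Otherwise, $h(L)\le f(L)$ for all $L\in\Re^\Omega$.*

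**Proof:** (a) Let $\sigma,\tau$ satisfy every edge, and let $L$ be the indicator of $X=\{(w,\tau(w)):w\in W\}$. Since $\mu_\sigma(X)=1$, we have $h(L)\ge1-\eta$. Since $q(X)=1/Q$, we have $f(L)\le m_1/Q+\eta\le3\eta$.

(b) Fix $\sigma$, and write $\mu=\mu_\sigma$ and $\nu=(1-\eta)\mu+\eta q$. Let
$$\phi(x)=1-(1-\eta)(1-x)^{m_1}-\eta(1-x)^{m_2}.$$
We claim that
$$\nu(X)\le\phi(q(X))\quad\text{for every }X\subseteq\Omega.\tag{2}$$

Put $x=q(X)$. Since $\sum_b\mu(w,b)=d(w)$, we have $\mu\le Qq$, and so $\nu(X)\le Qx$. Now label each $w$ with a $b$ that maximizes $\mu(w,b)$. Together with $\sigma$, this labeling satisfies a fraction $\sum_w\max_b\mu(w,b)$ of the edges, which is at most $s$. Therefore
$$\sum_{w,b}\frac{\mu(w,b)^2}{q(w,b)}\le Q\sum_w\max_b\mu(w,b)\le Qs.$$
The Cauchy–Schwarz inequality gives $\mu(X)\le\sqrt{sQx}$.

Suppose first that $Qx\le\eta^{-2}$. Then $x\le1/4$ and $\mu(X)\le\eta/4$, so $\nu(X)\le\min\{Qx,\eta/2\}$. Using $1-e^{-y}\ge\frac12\min\{y,1\}$ for $y\ge0$, we obtain
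$$\phi(x)\ge\eta(1-e^{-m_2x})\ge\min\{Qx,\eta/2\}\ge\nu(X).$$
Suppose instead that $Qx>\eta^{-2}$. Then
$$1-\phi(x)\le(1-x)^{m_1}\le(1-x)e^{-\eta Qx}\le(1-x)e^{-1/\eta}\le\eta(1-x)\le1-\nu(X).$$
This proves (2).

Adding a constant to $L$ adds the same constant to $f$ and $h$, so assume $L\ge0$. Then
$$\nu\cdot L=\int_0^\infty\nu(L>t)\,dt\le\int_0^\infty\phi(q(L>t))\,dt=f(L).$$
Maximizing over $\sigma$ gives (b). ∎

## 4. Performance of Polynomial Stopping Rules

We now place the two actions in a process. The state space is the disjoint union of $\{\bar\imath\}$, $\Omega$, $U$, $\Omega^{m_1}$ and $\Omega^{m_2}$. Its size is polynomial in the length of the formula. Every state holds in every stage, with the following exceptions.

**Stage 0:** State $\bar\imath$ has two actions. Action $\bar a$ has reward $g\in(0,\bar r]$. It moves to a tuple of independent draws from $q$, of length $m_1$ with probability $1-\eta$ and of length $m_2$ with probability $\eta$. Action $a'$ moves with probability $1-\eta$ to the endpoint in $U$ of a uniformly random edge, and with probability $\eta$ to a draw from $q$.

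**Stage 1:** At a tuple, the decision maker chooses one of its entries and moves to it. At $u\in U$, the decision maker chooses a label $c\in\Sigma$ and moves to $(w,\pi_e(c))$, where $e=(u,w)$ is a uniformly random edge at $u$.

Each state has at most $m=\max\{|\Sigma|,m_2\}$ actions. For $N\ge1$ the value function in stage 2 is $\beta^{N-1}L$, up to a constant. The maximum over $\sigma$ in $h$ can be taken separately at each $u$. Hence
$$\Delta_N(\bar a,L)=g+\beta^{N+1}\bigl(f(L)-h(L)\bigr),\qquad N\ge1,\tag{3}$$
where $f$ and $h$ are applied to the restriction of $L$ to $\Omega$. Also $\Delta_N(\bar a,0)=g$ for all $N\ge0$. Thus $\bar a$ is the unique optimal first action, and $z_N(a')<0$ for every $N$.

**Theorem 2** *There are integers $m$ and $K_0$, depending only on $\beta$, such that the following holds for each $K\ge K_0$. Among processes with at most $m$ actions per state, a unique optimal first action and $N_{\rm tail}=K$, it is NP-hard to distinguish $N^*=1$ from $N^*=K$, given stages $0,\ldots,K$.*

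**Proof:** Choose $\eta$ with $1-4\eta>\beta$, and choose $K_0\ge2$ with $\beta^{K_0+1}\le1-\beta$. Set $g=M\beta^{K+1}$. Then $g\le\bar r$, and (1) first holds at $N=K$.

Suppose that the formula is unsatisfiable. By Lemma 3(b) and (3), $z_N(\bar a)=g>0$ for all $N\ge1$. The specified rows of $\bar a$ and $a'$ have disjoint supports, so $z_0(\bar a)=g-\beta M<0$. Hence $N^*=1$.

Suppose that it is satisfiable. Multiply the vector of Lemma 3(a) by $M$ and extend it by zero. The result lies in $\Lambda$, so
$$z_{K-1}(\bar a)\le M\beta^{K+1}-(1-4\eta)M\beta^K<0.$$
By Lemmas 1 and 2, $N^*\ge K$. Since $N^*\le N_{\rm tail}$, equality holds. ∎

**Corollary 1** *Suppose that P $\ne$ NP. For every valid polynomial rule and every $K\ge K_0$, there is a process with at most $m$ actions per state, $N^*=1$ and $N_{\rm tail}=K$ on which the rule does not stop before $K$. Moreover, no polynomial rule has gain 1.*

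**Proof:** A valid rule cannot stop before $K$ on a process built from a satisfiable formula. If it did so for every unsatisfiable formula, running it through horizon $K-1$ would decide satisfiability. A rule of gain 1 would do this, since $z_{K-1}(\bar a)=M\beta^{K+1}$ for unsatisfiable formulas. ∎

Two actions per state suffice if we replace $N^*=1$ by $N^*\le D=\lceil\log_2m\rceil$ and take $K>D$. To see this, make the stage 1 choice one bit at a time over $D$ stages, recording the bits in the state. Then (3) holds for $N\ge D$, and the proofs go through.

When the test fails, Bean, Hopp and Duenyas use $-z_N(\bar a)$ to bound the loss from choosing the zero salvage candidate $\bar a$. Lemma 1 gives the bound $M\beta^{N+1}$ with no computation. It is hard to certify any constant factor improvement on this bound, even when there is no loss at all.

**Corollary 2** *Fix $N\ge1$ and $0<\theta<1$. For the zero salvage candidate $\bar a$, it is NP-hard to distinguish $z_N(\bar a)>0$ from $z_N(\bar a)\le-\theta M\beta^{N+1}$.*

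**Proof:** Take $1-4\eta>\theta$ and a rational $g\in(0,\bar r]$ with $g\le(1-4\eta-\theta)M\beta^{N+1}$. Apply Lemma 3 to (3). ∎

## 5. A Grid Search Algorithm

The processes of Section 4 have many states. With few states, gain can be bought by testing more salvage vectors. Let $\Lambda_j$ consist of the vectors in $[0,M]^n$ whose entries are multiples of $M\beta^j$ and whose least entry is zero.

**Grid Search Algorithm**

**Step 0:** Set $N=0$.

**Step 1:** Solve the horizon $N$ dynamic program for each $L\in\Lambda_j$.

**Step 2:** If some $a$ has $\Delta_N(a,L)\ge M\beta^{N+1+j}$ for all $L\in\Lambda_j$, stop and select $a$. Otherwise increment $N$ and go to Step 1.

**Theorem 3** *The algorithm is valid, has gain $j$, and solves at most $n(1+\beta^{-j})^{n-1}$ dynamic programs at each horizon.*

**Proof:** Normalize $L\in\Lambda$ so that its least entry is zero. Round its entries down to obtain $L'\in\Lambda_j$. Then $\|L-L'\|\le M\beta^j$, so by Lemma 1 the test in Step 2 implies $z_N(a)\ge0$. The gain follows from $\Lambda_j\subseteq\Lambda$. To count $\Lambda_j$, choose a zero entry and then the other $n-1$ entries. ∎

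With two states no grid is needed.

**Theorem 4** *If $n=2$, the IP rule can be evaluated in polynomial time.*

**Proof:** Only the difference $x=v(1)-v(2)$ matters, and on $\Lambda$ it ranges over $[-M,M]$. Each stage transforms $x$ by a continuous piecewise affine function. Its breakpoints are among the points where the values of two actions in the same state cross. The image of an interval is an interval, found by evaluating the function at the endpoints and at the crossing points between them.

Working back from stage $N$, we obtain the exact range of $x$ in stage 1. The margin is concave in this $x$, so its minimum occurs at an endpoint. Every endpoint results from applying at most $N$ affine maps, with coefficients given by the data, to $\pm M$ or to a crossing point. All numbers therefore have polynomial length. ∎

## 6. Performance with Few States

The lower bounds in this section use dynamic programming to carry out arithmetic, an idea also used by Balaji et al. We must track how much this shrinks the margin.

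Call an affine function $\psi(x)=c+w\cdot x$ on $\Re^{n-1}$ *small* if its coefficients are rational, $|c|\le1$ and $\sum_i|w_i|\le1$. A *program of depth $D$* is a composition $F=\ell\circ\Phi_1\circ\cdots\circ\Phi_D$. Here $\ell$ is small, and each coordinate of each $\Phi_k:\Re^{n-1}\to\Re^{n-1}$ is a maximum of finitely many small functions.

**Lemma 4** *Let $F$ be a program of depth $D$, let $K\ge D$ and $0<\gamma\le1$, and let $j$ be the least integer with $\beta^j\le(1-\beta)\gamma/(2n^{D+1})$. There is an $n$ state process with two first actions, $\bar a$ and $a'$, such that:*

*(a) If $F\ge\gamma$ everywhere, then $z_N(\bar a)\ge M\beta^{K+1+j}$ for all $N\ge D$.*

*(b) If $F(x)<0$ for some $x\in[-1,1]^{n-1}$, then $z_K(\bar a)<0$.*

*(c) $\Delta_K(\bar a,0)$ has the sign of $F(0)$.*

*The process has one action for each function in each maximum, and can be constructed in time polynomial in $K$ and the length of the program.*

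**Proof:** Set
$$\lambda_k=\tfrac12\bar r\,\beta^{K-D}(\beta/n)^{D+1-k},\qquad k=0,\ldots,D+1.$$
In stage $k$, represent a small function $\psi=c+w\cdot x$ by an action with reward $\lambda_kc$ and specified row
$$\bar p+\frac1n\sum_{i<n}w_i(\mathbf e_i-\mathbf e_n),$$
where the $\mathbf e_i$ are unit vectors. This row is a probability vector, and the reward lies in $[-\bar r/2,\bar r/2]$. If the next stage has values with $v(i)-v(n)=\lambda_{k+1}x_i$, the action has value $\lambda_k\psi(x)$, up to a common constant.

In stage $k=1,\ldots,D$, give state $i<n$ the actions representing the functions in coordinate $i$ of $\Phi_k$. Give state $n$ one action, representing zero. In stage 0, let $\bar a$ represent $\ell$ and let $a'$ represent zero. In all other cases states hold. Backward induction gives, for $N\ge D$,
$$\Delta_N(\bar a,L)=\lambda_0F(x),\qquad x_i=\frac{2\beta^{N-K}}{\bar r}\bigl(L(i)-L(n)\bigr).$$
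This gives (c). Part (a) follows from $\lambda_0=M\beta^{K+1}(1-\beta)/(2n^{D+1})$. For (b), take $L=(\bar rx/2,0)$, for which $\|L\|\le\bar r\le M$. ∎

In case (a), every rule of gain $j$ selects $\bar a$ by horizon $K$. In case (b), no valid rule does. A rule of gain $j$ therefore distinguishes the two cases.

The *exponential time hypothesis* (ETH) asserts that, for some $\epsilon>0$, 3-SAT with $V$ variables cannot be solved in time $O(2^{\epsilon V})$. We use two known consequences.

- 3-SAT has no algorithm with running time $2^{o(V+V')}$, where $V'$ is the number of clauses (Impagliazzo, Paturi and Zane (2001)).
- The existence of a clique of size $\kappa$ in a graph with $V$ vertices cannot be decided in time $\varphi(\kappa)V^{o(\kappa)}$ for any computable $\varphi$ (Chen et al. (2006)).

Below, running times are per horizon, and "poly" denotes a fixed polynomial in the length of the data.

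**Theorem 5** *Fix $n\ge3$, and allow at most two actions per state.*

*(a) Deciding from stages $0,\ldots,N$ whether $N$ is a forecast horizon is coNP-complete.*

*(b) Unless P = NP, there is no $\delta\in(0,1]$ for which a valid polynomial rule stops by $\lceil N_{\rm tail}-\delta(N_{\rm tail}-N^*)\rceil$ whenever $N_{\rm tail}$ is finite.*

*(c) Under ETH, no algorithm, given $j$, implements a rule of gain $j$ in time $2^{o(j)}\,\mathrm{poly}$.*

**Proof:** We use two coordinates and set any others to zero. Let $c_1,\ldots,c_b$ be positive integers with sum $C$, and let $t$ be an integer with $|t|\le C$. Deciding whether
$$\sum_l\epsilon_lc_l=t\quad\text{for some }\epsilon\in\{-1,1\}^b\tag{4}$$
is the subset sum problem in signed form. Set
$$H=4C\,2^b,\qquad d_l=4C\,2^{b-l},\qquad d_l'=d_l+c_l.$$
We fold the line repeatedly, as in Montúfar et al. (2014). For real $\xi$, let
$$\rho_0=\xi,\quad \rho_0'=\xi+t,\quad \rho_l=|\rho_{l-1}|-d_l,\quad \rho_l'=|\rho_{l-1}'|-d_l',$$
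and put $G(\xi)=|\rho_b|+|\rho_b'|$.

Suppose that (4) holds. Take $\xi=\sum\epsilon_ld_l$, so that $|\xi|<H$ and $\xi+t=\sum\epsilon_ld_l'$. Each $d_l$ exceeds the sum of its successors, and so does each $d_l'$. Each fold therefore removes the leading term and leaves a signed sum of the remaining terms. Hence $G(\xi)=0$.

For any $\xi$, induction gives signs $\epsilon,\epsilon'$ with
$$|\rho_b|=\Bigl|\xi-\sum\epsilon_ld_l\Bigr|,\qquad|\rho_b'|=\Bigl|\xi+t-\sum\epsilon_l'd_l'\Bigr|.$$
In particular, $G(0)\ge4C$. If $G(\xi)<1$, the integer $\sum\epsilon_ld_l+t-\sum\epsilon_l'd_l'$ must be zero. Thus
$$\sum(\epsilon_l-\epsilon_l')d_l=\sum\epsilon_l'c_l-t.$$
The left side is a multiple of $8C$, and the right side has absolute value at most $2C$. Both vanish, so (4) holds. Consequently $G\ge1$ everywhere if (4) fails.

Now $F(x)=(G(Hx_1)-\frac12)/(2H)$ is a program of depth $D=b+2$ with at most two functions in each maximum. In order of application, its maps are $(x_1,x_1+t/H)$, then $(|x_1|-d_l/H,\ |x_2|-d_l'/H)$ for $l=1,\ldots,b$, and then $(|x_1|,|x_2|)$. The final function is $\ell=(x_1+x_2)/2-1/(4H)$.

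Apply Lemma 4 with $\gamma=1/(4H)$, so that $j=O(b+\log C)$. Case (a) of the lemma occurs if (4) fails, and case (b) occurs if it holds. Since $F(0)>0$, we always have $z_K(a')<0$.

For part (a) of the theorem, take $K=D$. Then $D$ is a forecast horizon exactly when (4) fails. To certify that a given $N$ is not a forecast horizon, supply for each first action a rival action and a strategy for stages $1,\ldots,N$. A linear program checks whether some $L\in\Lambda$ makes that strategy optimal in every state and stage, and makes the rival strictly better. The problem is therefore in coNP.

For (b), take $K=\lceil(j+D+1)/\delta\rceil$. If (4) fails, then $N^*\le D$ and $N_{\rm tail}\le K+j$. The proposed rule would select $\bar a$ by horizon $(1-\delta)K+j+D+1\le K$. It cannot do so if (4) holds. It would thus decide (4) in polynomial time.

For (c), take $K=D$. The standard reduction from 3-SAT to subset sum has $b+\log C=O(V+V')$ (Cormen et al. (2009), Section 34.5.5). The proposed algorithm would solve 3-SAT in time $2^{o(V+V')}$. ∎

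The factor $n$ in the exponent of Theorem 3 is also needed. The proof encodes cliques by piecewise linear penalties, in the spirit of Froese et al.

**Theorem 6** *Let the numbers of states and actions be unrestricted. Under ETH, no algorithm, given $j$, implements a rule of gain $j$ in time $\varphi(n)\,2^{j\cdot o(n)}\,\mathrm{poly}$ for a computable $\varphi$.*

**Proof:** Take a simple graph on $Z_0=\{1,\ldots,V\}$ with at least one edge. Let $Z_1$ be the set of integers $u+Vu'$ with $u$ adjacent to $u'$. For $x\in\Re^\kappa$, consider the penalties
$$\mathrm{dist}(Vx_l,Z_0)\quad(l\le\kappa),\qquad \mathrm{dist}(Vx_l+V^2x_{l'},Z_1)\quad(l<l'\le\kappa).$$
A clique $u_1,\ldots,u_\kappa$ makes all of them zero at $x_l=u_l/V$. Conversely, suppose that all are less than $1/(4V)$, and let $u_l$ be the vertex nearest $Vx_l$. Then $u_l+Vu_{l'}$ is at distance less than 1 from $Z_1$, and so belongs to $Z_1$. Since $u+Vu'$ determines the pair $(u,u')$, the $u_l$ form a clique of size $\kappa$.

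For a finite nonempty set $Z$, let $Z'$ be the set of midpoints of consecutive elements. Comparing slopes, and values at $\min Z$, shows that
$$\mathrm{dist}(\xi,Z)=\sum_{c\in Z}|\xi-c|-\Bigl(\sum_{c\in Z'}|\xi-c|+\frac{\max Z-\min Z}{2}\Bigr).$$
Each penalty is therefore a difference $\psi^+-\psi^-$ of convex functions, each with at most $V^2+1$ affine pieces. Every piece becomes small on division by $R=3V^4$.

Take $n=\kappa+3$, with coordinates $x_1,\ldots,x_\kappa,y^+,y^-$. The first map applied sets $y^\pm=0$. Then, for each penalty in turn, one map replaces $y^\pm$ by $(y^\pm+\psi^\pm(x)/R)/2$. All maps leave the $x_l$ unchanged. The depth is $D=1+\kappa(\kappa+1)/2$. Let
$$\gamma=\frac{2^{-D}}{8VR},\qquad \ell=\frac{y^+-y^-}{2}-\gamma.$$
Then $F+\gamma$ is a sum of the penalties with weights at least $2^{-D}/R$. If there is no clique, $F\ge\gamma$ everywhere. If there is one, $F=-\gamma$ at a point of the unit cube.

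Apply Lemma 4 with $K=D$. Here $j=O(\log V+\kappa^2\log\kappa)$, with a constant depending only on $\beta$. The proposed algorithm would decide the clique problem in time $\varphi'(\kappa)V^{o(\kappa)}$ for a computable $\varphi'$. ∎

## 7. Conclusions and Further Work

When only $\alpha$, $a_0$ and $\bar r$ are known about the future, the IP rule finds the shortest forecast horizon. Unless P = NP, no valid polynomial rule can promise to stop even one stage before the tail value rule, however large the available saving. With a fixed number $n\ge3$ of states, gain $j$ can be obtained at a cost exponential in $j$, and under ETH an exponential cost is necessary. With two states the shortest horizon can be found in polynomial time.

These are worst case results, and the processes in Section 4 are very large. They do not conflict with the good performance reported for the integer program on replacement problems. They do show that, unless P = NP, a guarantee of such performance must use structure beyond discounting and the ergodic coefficient.

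It would be useful to know which transition structures, particularly those arising in replacement models, permit a polynomial rule with positive gain. The best constant in the exponent of Theorem 3 also remains open.
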